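\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}
\newtheorem{Theor}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HD}{H\!D}
\newcommand{\cqfd}{\hfill $\square$\vspace{3mm}}

\begin{document}

\begin{frontmatter}

\title{On the Halfspace Depth of Log-concave and Dirichlet Distributions Away from the Centre}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For symmetric log-concave distributions, halfspace depth is governed by a convex problem. Without symmetry this fails, already for the triangle. We show that, for every log-concave distribution in every dimension, each interior point of the support at Mahalanobis distance at least~$4$ from the mean is the barycentre of exactly one hyperplane section, and that this hyperplane gives its depth. The proof rests on a sharp criterion: an upper quantile is a locally convex function of the direction wherever the marginal density at that quantile is below~$3/e^2$ times its maximum. It follows that Dupin floating bodies exist at all small levels for every continuous log-concave density and every convex body without facets. A Dirichlet distribution with at least three parameters has them at all small levels if and only if its parameters exceed one, and then below a level depending only on the smallest parameter.
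\end{abstract}

\begin{keyword}
Barycentric hyperplane \sep Dirichlet distribution \sep Floating body \sep Halfspace depth \sep Log-concavity
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{SecIntro}

Let~$X$ be a random $d$-vector with distribution~$P$ and let~$\mathcal{S}^{d-1}$ be the unit sphere of~$\R^d$. The halfspace depth of \cite{Tuk1975} is
$$
\HD(\theta,P)=\inf_{u\in\mathcal{S}^{d-1}}p_\theta(u),
\qquad
p_\theta(u)=P[u'(X-\theta)\geq 0].
$$
For the distributions considered below, the region where the depth is at least~$\delta\in(0,1)$ is $\{\theta: u'\theta\leq q_\delta(u)\mbox{ for all }u\}$, where $q_\delta(u)=\inf\{t:P[u'X>t]\leq\delta\}$. We say that~$P$ \emph{has a floating body at level~$\delta$} (in the sense of Dupin) if~$q_\delta$ is convex. In that case~$q_\delta$ is the support function of the depth region, and deciding whether $\HD(\theta,P)\geq\delta$ is a convex problem. The same property means that linear chance constraints are convex and that value-at-risk is subadditive.

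Symmetric convex bodies have floating bodies at all levels~$\delta\leq 1/2$, by a theorem of \cite{MeyRei1991} and, independently, of K.~Ball. The same holds for symmetric log-concave distributions; see \cite{Lagetal2005} and \cite{Bob2010}. Much less is known without symmetry. The triangle has no floating body at any level. The only general positive result we know of is that of \cite{Lei1986}, for smooth bodies with positive curvature and small levels depending on the body; see the survey by \cite{Nagetal2019}. The critical points of~$p_\theta$, which correspond to the sections with barycentre~$\theta$, have been counted at central points (\citealp{Patetal2022}; \citealp{JiaZhu2026}; \citealp{Wanetal2026}), and they can be numerous there. Explicit depth functions are accordingly rare, even in the plane \citep{RouRut1999}. \cite{PVB2017} studied the depth of the centre for permutation-invariant distributions on the simplex. They asked for the depth of an arbitrary point, and remarked that their main tool, an ordering due to \cite{EatOls72}, fails for Dirichlet parameters above one.

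We show here that, for log-concave distributions, the competition between halfspaces is confined to a central zone whose size does not depend on the dimension. At interior points of the support with Mahalanobis distance at least~$4$ from the mean, $p_\theta$ has one minimum, one maximum and no other critical point (Theorem~\ref{ThUnique}). No symmetry or smoothness is assumed. The probability of the excluded ellipsoid tends to zero as~$d\to\infty$, uniformly in~$P$, by the thin-shell theorem of \cite{Kla2007}. The result comes from a sharp local criterion for the convexity of~$q_\delta$ (Theorem~\ref{ThConvex}), which also yields floating bodies for large classes of asymmetric distributions (Theorem~\ref{ThFloat}). For Dirichlet distributions with parameters at least one, we obtain the exact depth outside that ellipsoid, in implicit form. We also determine which Dirichlet distributions have floating bodies (Theorem~\ref{ThDir}).

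Section~\ref{SecDef} fixes the notation and proves the inequality on sections that drives the paper. Section~\ref{SecMain} contains the general results. Section~\ref{SecSimplex} applies them on the simplex and ends with some open questions.

\section{Preliminaries}
\label{SecDef}

In Sections~\ref{SecDef} and~\ref{SecMain}, $d\geq 2$ and~$P$ has a log-concave density~$\rho$, with support~$K$, mean~$\mu$ and covariance matrix~$\Sigma$. For~$u\neq 0$, let~$f_u$ be the upper semicontinuous log-concave density of~$u'X$, and put
$$
\kappa_\delta(u)=f_u(q_\delta(u))/\|f_u\|_\infty .
$$
Let~$\mathcal{U}$ be the open set of pairs~$(u,t)$ for which the hyperplane~$\{x:u'x=t\}$ meets the interior of~$K$. For such a pair, $b(u,t)$ and~$C(u,t)$ denote the mean vector and covariance matrix of the normalized restriction of~$\rho$ to this hyperplane. The hyperplane is \emph{barycentric at~$\theta$} if~$b(u,t)=\theta$.

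Three classical facts will be used. First, any closed halfspace containing~$\mu$ has probability at least~$1/e$ (Gr\"unbaum's inequality; \citealp{LovVem2007}, Lemma~5.4). Second, a log-concave density~$f$ on~$\R$ with variance~$\sigma^2$ satisfies
\begin{equation}
\label{supvar}
1/(\sqrt{12}\,\sigma)\leq\|f\|_\infty\leq 1/\sigma .
\end{equation}
The lower bound holds for all densities, and the upper one is in Lemma~5.5 of the same paper. Third, if~$t$ lies to the right of a mode~$m$ of~$f$, then $f(t+x)\leq f(m+x)f(t)/f(m)$ for~$x\geq0$, so that
\begin{equation}
\label{tail}
\int_t^\infty f\leq f(t)/\|f\|_\infty .
\end{equation}
By the mirror image of~(\ref{tail}), if $\delta\leq1/2$ and $\kappa_\delta(u)<1/2$, then~$q_\delta(u)$ lies to the right of all modes of~$f_u$.

Call a density \emph{regular} if it is the convolution of a log-concave density with a nondegenerate Gaussian one. Such a density~$e^{-\psi}$ is positive, smooth and log-concave. It decays exponentially together with its derivatives, and~$\psi$ has a bounded Hessian. Surjective affine maps preserve regularity. We approximate~$X$ by $X_\varepsilon=X+\varepsilon Z$, where~$Z$ is standard normal and independent of~$X$.

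\begin{Lem}
\label{LemReg}
The quantities~$f_u(t)$, $b(u,t)$ and~$C(u,t)$ associated with~$X_\varepsilon$ are continuous in $(u,t,\varepsilon)\in\mathcal{U}\times[0,1]$, and~$q_\delta(u)$ is continuous in~$(u,\varepsilon)$. The function $(u,t)\mapsto P[u'X\geq t]$ is~$C^1$ on~$\mathcal{U}$, with gradient $f_u(t)(b(u,t),-1)$. Hence, for~$u\neq0$ and~$\theta$ interior to~$K$,
\begin{equation}
\label{grad}
\nabla q_\delta(u)=b(u,q_\delta(u)),
\qquad
\nabla p_\theta(u)=f_u(u'\theta)\{b(u,u'\theta)-\theta\}.
\end{equation}
\end{Lem}

{\sc Proof of Lemma~\ref{LemReg}}.
The density of~$X_\varepsilon$ is bounded by $c_1e^{-c_2\|x\|}$, uniformly in~$\varepsilon\in[0,1]$. It is jointly continuous in~$(x,\varepsilon)$, except possibly where $\varepsilon=0$ and $x\in\partial K$. A hyperplane meeting the interior of~$K$ meets~$\partial K$ in a set of $(d-1)$-dimensional measure zero. Writing hyperplanes as graphs, we obtain the continuity of~$f$, $b$ and~$C$ by dominated convergence. That of~$q_\delta$ follows from weak convergence and uniqueness of quantiles. For~$\varepsilon>0$, the gradient is found by differentiating under the integral sign. It converges locally uniformly on~$\mathcal{U}$ as~$\varepsilon\to0$, so the formula holds for~$\varepsilon=0$ too.
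\cqfd

The next lemma is where the sharp constant originates. The function~$h/w$ in it is the Stein kernel of~$w$.

\begin{Lem}
\label{LemStein}
Let $w=e^{-\varphi}$ be a smooth positive log-concave density on~$\R$, with mean zero and~$\varphi''$ bounded. Put $h(y)=\int_y^\infty zw(z)\,dz$ and $g(y)=y^2+2h(y)/w(y)$. Then
$$
(gw)'=-y^2\varphi'w
\qquad\mbox{and}\qquad
\int \frac{y^2}{g}\,w\,dy\leq\frac13 .
$$
\end{Lem}

{\sc Proof of Lemma~\ref{LemStein}}.
The identity follows from $h'=-yw$. It also gives $g'=2\varphi'h/w$. Let $r=y^2/g$, so that $1-r=2h/(gw)$. Then
$$
(2yh/g)'=(1-3r)w-y\varphi'(1-r)^2w .
$$
Since $|2yh/g|\leq|y|w$ vanishes at infinity,
$$
1-3\int rw\,dy=\int \varphi'(1-r)^2\,yw\,dy .
$$
The function~$h$ increases from~$0$ to~$h(0)$ on the negative half-line and decreases back to~$0$ on the positive one. For $x\in(0,h(0))$, let $y_-<0<y_+$ be the solutions of~$h(y)=x$, and let $r_\pm=r(y_\pm)$. Changing variables on each half-line turns the last integral into
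$$
\int_0^{h(0)}\big\{\varphi'(y_+)(1-r_+)^2-\varphi'(y_-)(1-r_-)^2\big\}\,dx .
$$
We claim that the integrand is nonnegative. This is clear if $\varphi'(y_-)\leq0\leq\varphi'(y_+)$. If $\varphi'(y_-)>0$, then~$w$ decreases on~$[y_-,y_+]$, whence
$$
\tfrac12 y_-^2w(y_-)\geq\int_{y_-}^0|z|w(z)\,dz=h(0)-x=\int_0^{y_+}zw(z)\,dz\geq\tfrac12y_+^2w(y_+).
$$
As $r_\pm=y_\pm^2w(y_\pm)/\{y_\pm^2w(y_\pm)+2x\}$, we get $r_+\leq r_-<1$. Together with $\varphi'(y_+)\geq\varphi'(y_-)>0$, this proves the claim. The case $\varphi'(y_+)<0$ is symmetric.
\cqfd

A log-concave density~$f$ satisfies $(t-s)f'(t)/f(t)\leq\log\{f(t)/f(s)\}$. Our key inequality says that the moment of inertia of the sections obeys the same bound, up to a universal additive constant. The proof uses monotone transport, as in the classical proof of the Pr\'ekopa--Leindler inequality \citep{HenMac1953}, but applied to a section reweighted by~$y^2$.

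\begin{Lem}
\label{LemInertia}
Let $\rho=e^{-\psi}$ be a regular density on~$\R^2$, and put $f(s)=\int\rho(y,s)\,dy$ and $M(s)=\int y^2\rho(y,s)\,dy$. If $\int y\rho(y,t)\,dy=0$, then, for all~$s\in\R$,
$$
(t-s)\,\frac{M'(t)}{M(t)}\leq\log\frac{e^2f(t)}{3f(s)} .
$$
\end{Lem}

{\sc Proof of Lemma~\ref{LemInertia}}.
Let $w=e^{-\varphi}=\rho(\cdot,t)/f(t)$, with variance $\sigma^2=M(t)/f(t)$, and let~$g$ be as in Lemma~\ref{LemStein}. For any function~$T$, convexity of~$\psi$ gives
\begin{equation}
\label{tangent}
(t-s)\,\partial_2\psi(y,t)\geq\psi(y,t)-\psi(T(y),s)+\partial_1\psi(y,t)\{T(y)-y\}.
\end{equation}
Take for~$T$ the increasing map that sends the density $y^2w/\sigma^2$ to the density $\rho(\cdot,s)/f(s)$. It is~$C^1$ and satisfies $\rho(T(y),s)T'(y)=f(s)y^2w(y)/\sigma^2$. The first density has at least Gaussian tails and the second one has at most exponential tails, so $T(y)=O(y^2)$ at infinity. For~$y\neq0$, two applications of $\log x\geq1-1/x$ yield
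\begin{align*}
\psi(y,t)-\psi(T(y),s)
&=\log\frac{3f(s)}{f(t)}+\log\frac{g}{3\sigma^2}+\log\frac{y^2}{gT'}\\
&\geq\log\frac{3f(s)}{f(t)}+2-\frac{3\sigma^2}{g}-\frac{gT'}{y^2}.
\end{align*}
Insert this into~(\ref{tangent}) and multiply by~$y^2w$. Since $\partial_1\psi(\cdot,t)=\varphi'$ and $(gw)'=-y^2\varphi'w$, the terms involving~$T$ form a derivative:
$$
(t-s)\,y^2w\,\partial_2\psi(y,t)\geq y^2w\Big\{\log\frac{3f(s)}{f(t)}+2-\frac{3\sigma^2}{g}-y\varphi'\Big\}-(gwT)' .
$$
Now integrate over~$\R$. The left-hand side gives $-(t-s)M'(t)/f(t)$. The last term gives zero, because~$gw$ decays exponentially. Moreover, $\int y^3\varphi'w\,dy=3\sigma^2$, and $\int 3y^2w/g\,dy\leq1$ by Lemma~\ref{LemStein}. Therefore
$$
-(t-s)\frac{M'(t)}{f(t)}\geq\sigma^2\Big\{\log\frac{3f(s)}{f(t)}-2\Big\},
$$
which is the assertion.
\cqfd

\section{Main results}
\label{SecMain}

We start with the convexity criterion. It involves only one marginal of~$P$, and its constant is $3/e^2\approx0.406$.

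\begin{Theor}
\label{ThConvex}
Let~$P$ be log-concave, $\delta\in(0,1/2]$ and $u_0\neq0$. If $\kappa_\delta(u_0)<3/e^2$, then~$q_\delta$ is convex on a ball centred at~$u_0$, and there is~$\eta>0$ such that
\begin{equation}
\label{strong}
q_\delta(u_0+v)\geq q_\delta(u_0)+v'\nabla q_\delta(u_0)+\eta\|v\|^2
\end{equation}
for all sufficiently small~$v$ orthogonal to~$u_0$. The constant~$3/e^2$ cannot be increased.
\end{Theor}

{\sc Proof of Theorem~\ref{ThConvex}}.
Suppose first that~$\rho$ is regular. Fix linearly independent~$u$ and~$v$, let $t=q_\delta(u)$, and put $S=u'X$ and $Y=v'\{X-b(u,t)\}$. Define~$f=f_u$ and~$M$ as in Lemma~\ref{LemInertia}, from the density~$\rho_2$ of~$(Y,S)$. At~$\lambda=0$, the function
$$
\lambda\mapsto P[S+\lambda Y\geq t]=\int\!\!\int_{t-\lambda y}^\infty\rho_2(y,s)\,ds\,dy
$$
has first derivative~$0$ and second derivative~$-M'(t)$. Implicit differentiation thus gives
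\begin{equation}
\label{hess}
v'\nabla^2q_\delta(u)v=-M'(t)/f_u(t),
\end{equation}
a known formula (see, e.g., \citealp{Gouetal2000}). By Lemma~\ref{LemInertia}, for all~$s<t$,
\begin{equation}
\label{hessbound}
v'\nabla^2q_\delta(u)v\geq\frac{v'C(u,t)v}{t-s}\,\log\frac{3f_u(s)}{e^2f_u(t)} .
\end{equation}
If~$v$ is parallel to~$u$, both sides vanish.

In the general case, $t_0=q_\delta(u_0)$ lies to the right of the modes of~$f_{u_0}$. So there is $s<t_0$ with $(u_0,s)\in\mathcal{U}$ and $3f_{u_0}(s)>e^2f_{u_0}(t_0)$. Also, $C(u_0,t_0)$ is positive definite on~$u_0^\perp$. Apply~(\ref{hessbound}) to~$X_\varepsilon$ with this~$s$. By Lemma~\ref{LemReg}, there are a ball centred at~$u_0$ and~$\eta>0$ with the following property for all small~$\varepsilon>0$: throughout the ball, the Hessian is positive semidefinite, and it is at least~$2\eta$ in all unit directions orthogonal to~$u_0$. Letting~$\varepsilon\to0$ gives convexity and~(\ref{strong}).

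For sharpness, let~$X_1,X_2$ be independent standard exponential variables and let $u_0=(1,1)'$, so that $f_{u_0}(t)=te^{-t}$. A direct computation gives
$$
P[(1+\lambda)X_1+(1-\lambda)X_2\geq t]=(1+t)e^{-t}+\tfrac16\lambda^2t^2(t-3)e^{-t}+O(\lambda^4).
$$
Hence~$q_\delta$ is not convex near~$u_0$ when $t=q_\delta(u_0)<3$. As $t\to3$, we have $\delta\to4e^{-3}<1/2$ and $\kappa_\delta(u_0)=te^{1-t}\to3/e^2$.
\cqfd

The next theorem is our main result. It needs no assumption beyond log-concavity.

\begin{Theor}
\label{ThUnique}
Let~$P$ be log-concave and let~$\theta$ be an interior point of its support with $(\theta-\mu)'\Sigma^{-1}(\theta-\mu)\geq16$. Then exactly one hyperplane is barycentric at~$\theta$. Its two unit normals are the only critical points of~$p_\theta$ on~$\mathcal{S}^{d-1}$. One of them, $u_\theta$, is the unique minimizer, so that $\HD(\theta,P)=p_\theta(u_\theta)$. The depth is~$C^1$ near~$\theta$, with gradient $-f_{u_\theta}(u_\theta'\theta)\,u_\theta$.
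\end{Theor}

The number~$16$ cannot be replaced by any number smaller than~$3$. Indeed, for the uniform distribution on~$[-1,1]^2$ and~$|x|<1$, all nearly vertical lines through~$(x,0)'$ are barycentric at that point. For the proof, we need to locate the barycentres of the sections to which Theorem~\ref{ThConvex} may fail to apply.

\begin{Lem}
\label{LemBary}
If $(u,t)\in\mathcal{U}$ and $f_u(t)\geq\|f_u\|_\infty/e$, then $b=b(u,t)$ satisfies $(b-\mu)'\Sigma^{-1}(b-\mu)\leq4(e+1)<15$.
\end{Lem}

{\sc Proof of Lemma~\ref{LemBary}}.
By affine invariance, assume that $\mu=0$ and $\Sigma=I$. It suffices to show that $(v'b)^2\leq4(e+1)$ for any unit vector~$v$ not parallel to~$u$. Write~$f=f_u$, let~$\rho_2$ be the log-concave density of $(v'X,u'X)$, and put $m(s)=v'b(u,s)$.

Let~$\ell$ be the length of the interval $J=\{f\geq\|f\|_\infty/e\}$. For~$x\geq1$, the set $\{f\geq e^{-x}\|f\|_\infty\}$ is contained in the dilate of~$J$ by the factor~$x$ about a mode. Therefore
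\begin{equation}
\label{length}
1\leq\ell\,\|f\|_\infty\int_0^\infty\max(1,x)e^{-x}\,dx=\ell\,\|f\|_\infty(1+1/e).
\end{equation}

Take~$s\neq t$ interior to~$J$ and $\lambda\in(0,1)$. Let~$Q_s$ and~$Q_t$ be the quantile functions of the densities $\rho_2(\cdot,s)/f(s)$ and $\rho_2(\cdot,t)/f(t)$. Put $Q=(1-\lambda)Q_s+\lambda Q_t$ and $t_\lambda=(1-\lambda)s+\lambda t$. Log-concavity and the arithmetic-geometric mean inequality give, on~$(0,1)$,
$$
\rho_2(Q,t_\lambda)\,Q'\geq\{\rho_2(Q_s,s)Q_s'\}^{1-\lambda}\{\rho_2(Q_t,t)Q_t'\}^{\lambda}=f(s)^{1-\lambda}f(t)^\lambda\geq\frac{\|f\|_\infty}{e}.
$$
Hence
$$
\int y^2\rho_2(y,t_\lambda)\,dy\geq\frac{\|f\|_\infty}{e}\int_0^1Q^2\geq\frac{\|f\|_\infty}{e}\{(1-\lambda)m(s)+\lambda m(t)\}^2 .
$$
The integral of the last square over~$\lambda\in(0,1)$ is at least~$m(t)^2/4$, whatever~$m(s)$ is. So the strip between the levels~$s$ and~$t$ contributes at least $|t-s|\,\|f\|_\infty m(t)^2/(4e)$ to ${\rm E}[(v'X)^2]=1$. Let~$s$ tend to each endpoint of~$J$ and add the two contributions. This gives $\ell\,\|f\|_\infty m(t)^2\leq4e$, and~(\ref{length}) concludes the proof.
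\cqfd

{\sc Proof of Theorem~\ref{ThUnique}}.
The function~$p_\theta$ is homogeneous of degree zero. By~(\ref{grad}), its critical points on the sphere are thus the unit normals of the hyperplanes that are barycentric at~$\theta$. Let~$u$ be one of them. Lemma~\ref{LemBary} gives $f_u(u'\theta)<\|f_u\|_\infty/e$. By~(\ref{tail}) and its mirror image, either $p_\theta(u)<1/e$ or $p_\theta(u)>1-1/e$. Call~$u$ \emph{low} in the first case. Since $p_\theta(-u)=1-p_\theta(u)$, exactly one of~$\pm u$ is low.

A low critical point~$u$ is a strict local minimum on the sphere. Indeed, with $\delta=p_\theta(u)$, we have $q_\delta(u)=u'\theta$, $\nabla q_\delta(u)=\theta$ and $\kappa_\delta(u)<1/e<3/e^2$. For small nonzero~$v\perp u$, (\ref{strong}) then gives $q_\delta(u+v)>(u+v)'\theta$, that is, $p_\theta(u+v)>\delta$.

The minimum of~$p_\theta$ is attained at a low critical point. Suppose that there are two distinct low critical points~$u_1$ and~$u_2$. We derive a contradiction by Courant's mountain pass argument. By Gr\"unbaum's inequality, both lie in the hemisphere $\{u\in\mathcal{S}^{d-1}:u'(\theta-\mu)\geq0\}$, on which $p_\theta\leq1-1/e$. Among the compact connected subsets of the sphere containing~$u_1$ and~$u_2$, choose one, $\Gamma$ say, that minimizes $\beta=\max_\Gamma p_\theta$. It exists by compactness in the Hausdorff metric, and $\beta\leq1-1/e$.

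No point of~$\Gamma$ where $p_\theta=\beta$ is critical. Otherwise it would be low, hence a strict local minimum, and since it is not isolated in~$\Gamma$, we would have $\max_\Gamma p_\theta>\beta$. Now consider the continuous map sending~$u$ to the normalization of $u-\varepsilon\nabla p_\theta(u)$. It fixes~$u_1$ and~$u_2$, and it changes~$p_\theta(u)$ by $-\varepsilon\|\nabla p_\theta(u)\|^2+o(\varepsilon)$, uniformly on the sphere. For small~$\varepsilon>0$, the image of~$\Gamma$ is therefore an admissible set on which $p_\theta<\beta$. This is a contradiction, so the low critical point is unique.

The argument applies to all points of a neighbourhood of~$\theta$, because the bound in Lemma~\ref{LemBary} is smaller than~$16$. By uniqueness and compactness, $u_\theta$ is continuous there. Since~$p_\theta(u)$ is jointly~$C^1$, the envelope theorem gives the last assertion.
\cqfd

In particular, a local minimization of~$p_\theta$ cannot stop at a wrong halfspace. Uniqueness of~$u_\theta$ is also the condition under which the sample depth of~$\theta$ is asymptotically normal; see \cite{Mas2004}. We now turn to whole depth regions.

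\begin{Theor}
\label{ThFloat}
(i) Let~$P$ be log-concave, with $\lim_{\delta\to0}\kappa_\delta(u)<3/e^2$ for every~$u\neq0$. Then~$P$ has floating bodies at all sufficiently small levels. This applies to every log-concave density that is continuous on~$\R^d$. It also applies to the uniform distribution on a convex body if each facet, if any, has area less than~$3/e^2$ times that of the largest parallel section.

(ii) There are numbers $\delta_m\in[10^{-3},1/2]$, $m\geq2$, tending to~$1/2$ as~$m\to\infty$, such that, in every dimension, every sum of~$m$ i.i.d.\ log-concave random vectors has floating bodies at all levels~$\delta\leq\delta_m$.
\end{Theor}

{\sc Proof of Theorem~\ref{ThFloat}}.
If $\delta\leq1/2$ and $\kappa_\delta(u)<3/e^2$ for all~$u\neq0$, then Theorem~\ref{ThConvex} makes~$q_\delta$ convex along all segments avoiding the origin. By continuity, it is then convex on~$\R^d$.

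(i) The sets $\{u\in\mathcal{S}^{d-1}:\kappa_\delta(u)<3/e^2\}$, $\delta\leq1/2$, are open by Lemma~\ref{LemReg}. They increase as~$\delta$ decreases, because the quantiles concerned lie to the right of the modes. As they cover the sphere, they equal it for all small~$\delta$. If~$\rho$ is continuous, then so is~$f_u$, and the limit in the assumption is zero. For a convex body, this limit is the $(d-1)$-volume of the face with outer normal~$u$ divided by that of the largest parallel section.

(ii) Let~$u'X$ have variance~$\sigma^2$. Write $u'X=S_1+S_2$, where~$S_1$ collects the first~$\lfloor m/2\rfloor$ summands. Both terms have variance at least~$\sigma^2/3$, so their densities are bounded by~$\sqrt3/\sigma$, by~(\ref{supvar}). Choose~$t_1,t_2$ with $t_1+t_2=q_\delta(u)$ and $P[S_1\geq t_1]=P[S_2\geq t_2]=:\beta$. Then $\beta^2\leq\delta$. Splitting the convolution integral at~$t_1$ gives $f_u(q_\delta(u))\leq2\sqrt3\,\beta/\sigma$. Hence $\kappa_\delta(u)\leq12\sqrt\delta$, which is below~$3/e^2$ for $\delta\leq10^{-3}$.

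It remains to show that, given $\bar\delta<1/2$, all levels in $[10^{-3},\bar\delta]$ are admissible for large~$m$. Otherwise there is a sequence of counterexamples with $m\to\infty$. They can be taken regular, by adding a small Gaussian noise to each summand. In each of them, (\ref{hess}) is negative for some~$u$ and~$v$. Its sign is unchanged by translating~$X$, by multiplying~$u$ and~$v$ by positive numbers and by adding a multiple of~$u$ to~$v$. So we may assume that $(v'X,u'X)$ is centred with identity covariance matrix.

Such planar log-concave vectors have uniformly bounded third moments, so Lyapunov's theorem shows that $(v'X,u'X)$ converges weakly to the standard normal law. By Proposition~2 of \cite{CulSam2010}, the densities $\rho_n=e^{-\psi_n}$ then converge uniformly and are eventually bounded by~$ce^{-\|x\|}$. Along a subsequence, the quantiles~$t_n$ converge to some~$t>0$. The barycentre of the section at~$t_n$ has a first coordinate tending to zero, and subtracting it from~$v'X$ preserves these properties.

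Use~(\ref{tangent}) with $s=0$ and $T(y)=\max\{-R,\min(y,R)\}$. Multiplying by $y^2\rho_n(y,t_n)$ and integrating, the last term by parts, we get
$$
-t_nM_n'(t_n)\geq\int\Big[y^2\{\psi_n(y,t_n)-\psi_n(T(y),0)\}+\{y^2(T(y)-y)\}'\Big]\rho_n(y,t_n)\,dy .
$$
By dominated convergence, the right-hand side tends to
$$
\frac{e^{-t^2/2}}{2\sqrt{2\pi}}\Big(t^2-{\rm E}\big[N^2\{N-T(N)\}^2\big]\Big),
$$
where~$N$ is standard normal. This is positive for large~$R$. So~(\ref{hess}) is eventually positive, a contradiction.
\cqfd

\section{Illustration on the simplex}
\label{SecSimplex}

Let $k\geq3$, let $V=(V_1,\ldots,V_k)'$ have independent Gamma$(\alpha_j,1)$ entries, and let~$P$ be the Dirichlet distribution of $X=V/\sum_jV_j$. Put $\alpha=\min_j\alpha_j$, $A=\sum_j\alpha_j$ and $\mu_j=\alpha_j/A$. The characteristic function of~$a'V$ is
$$
\chi_a(s)=\prod_{j=1}^k(1-{\rm i}a_js)^{-\alpha_j}.
$$

\begin{Theor}
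\label{ThDir}
(i) Let $\alpha\geq1$, and let~$\theta$ be a point of the simplex with positive entries and $(A+1)\sum_j(\theta_j-\mu_j)^2/\mu_j\geq16$. Among the vectors~$a$ with entries of both signs, the system
\begin{equation}
\label{system}
\theta_j=\frac{\alpha_j}{\pi}\int_0^\infty{\rm Re}\,\frac{\chi_a(s)}{1-{\rm i}a_js}\,ds,
\qquad j=1,\ldots,k,
\end{equation}
has exactly two solutions. They are opposite, and for either of them
$$
\HD(\theta,P)=\frac12-\frac1\pi\bigg|\int_0^\infty{\rm Im}\,\chi_a(s)\,\frac{ds}{s}\bigg| .
$$

(ii) If $\alpha>1$, then~$P$ has floating bodies at all levels $\delta\leq\delta(\alpha)$, where $\delta(\alpha)>0$ depends only on~$\alpha$, is at least~$10^{-3}$ for $\alpha\geq2$, and tends to~$1/2$ as $\alpha\to\infty$.

(iii) If $\alpha\leq1$, then~$P$ has no floating body at any level.
\end{Theor}

{\sc Proof of Theorem~\ref{ThDir}}.
(i) On the affine hull of the simplex, $P$ is log-concave, and the quantity assumed to be at least~$16$ is the squared Mahalanobis distance of~$\theta$. If~$a$ has entries of both signs, Fourier inversion gives
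$$
p(a):=P[a'X\geq0]=P[a'V\geq0]=\frac12+\frac1\pi\int_0^\infty{\rm Im}\,\chi_a(s)\,\frac{ds}{s}.
$$
Since $\chi_a(s)=O(s^{-2})$ locally uniformly in~$a$, we may differentiate under the integral, and~(\ref{system}) reads $\nabla p(a)=\theta$. By Lemma~\ref{LemReg}, $\nabla p(a)$ is a positive multiple of the barycentre of the section $\{x:a'x=0\}$. It is also even and positively homogeneous of degree~$-1$. Thus each hyperplane that is barycentric at~$\theta$ gives exactly two, opposite, solutions, and there are no others. Theorem~\ref{ThUnique} applies.

(ii) We have $q_\delta(u)\leq t$ if and only if the upper $\delta$-quantile of $\sum_j(u_j-t)V_j$ is nonpositive. So the epigraph of~$q_\delta$ is convex whenever~$V$ has a floating body at level~$\delta$. If $\alpha\geq2$, then~$V$ is a sum of~$\lfloor\alpha\rfloor$ i.i.d.\ log-concave vectors, and we take $\delta(\alpha)=\delta_{\lfloor\alpha\rfloor}$ from Theorem~\ref{ThFloat}.

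Let $1<\alpha<2$, and let~$f$ be the density of~$a'V$, normalized by $\sum_j\alpha_ja_j^2=1$. Bernoulli's inequality gives $|\chi_a(s)|\leq(1+s^2/\alpha)^{-\alpha/2}$, which is integrable. By Fourier inversion, there is $h\in(0,1)$, depending only on~$\alpha$, such that $|f(x)-f(y)|\leq1/20$ whenever $|x-y|\leq h$. Suppose that, at the upper $\delta$-quantile of~$a'V$, $f$ is at least~$3e^{-2}\|f\|_\infty$. By~(\ref{supvar}), it exceeds~$1/10$ there. It then exceeds~$1/20$ on the next interval of length~$h$, so $\delta>h/20$. Hence Theorem~\ref{ThConvex} applies to~$V$ in all directions when $\delta\leq\delta(\alpha):=h/20$.

(iii) Say $\alpha_1\leq1$, and put $W=V_2+\cdots+V_k$. The ratio~$V_1/W$ has a strictly decreasing density, proportional to $x^{\alpha_1-1}(1+x)^{-A}$. It is independent of the centred, nondegenerate variable $Y=V_2/W-{\rm E}[V_2/W]$, and $|Y|\leq1$. Choose~$r$ with $P[V_1/W\leq r]=\delta$. The event $\{V_1/W\leq r+\lambda Y\}$ has the form $\{a_\lambda'X\geq0\}$, with~$a_\lambda$ affine in~$\lambda$. For $0<|\lambda|<r$, Jensen's inequality shows that its probability is smaller than~$\delta$. Thus $q_\delta(a_{\pm\lambda})<0=q_\delta(a_0)$, and~$q_\delta$ is not convex.
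\cqfd

Sometimes the barycentric hyperplane can be guessed, and uniqueness then gives a closed form. Take the uniform distribution and a point as in~(i), with $\theta_1\geq\cdots\geq\theta_k$ and $\theta_2\leq1/(k-1)$. The hyperplane through the points $e_1+(k-1)\theta_j(e_j-e_1)$, $j\geq2$, where the~$e_j$ are the vertices, is barycentric at~$\theta$. It cuts off a simplex of probability at most $(1-1/k)^{k-1}<1/2$, so
$$
\HD(\theta,P)=(k-1)^{k-1}\,\theta_2\cdots\theta_k .
$$

Theorem~\ref{ThUnique} also covers the normalized vectors of \cite{PVB2017} whenever the i.i.d.\ positive variables~$V_j$ have a log-concave density, with mean~$m$ and variance~$\sigma^2$ say. The depth of~$\theta$ is then the depth of the origin for the projection of~$V$ on~$\theta^\perp$. So the minimal halfspace is unique as soon as the ray through~$\theta$ meets the interior of the support of~$V$ and $k-\|\theta\|^{-2}\geq16\sigma^2/m^2$.

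The proof of~(iii) is the concavity argument behind the ordering of \cite{EatOls72}, and~(ii) shows what replaces that ordering when all~$\alpha_j$ equal some~$\alpha>1$. If~$a$ is majorized by~$b$ in~$\R^{k-1}$, then convexity and permutation invariance give
$$
P\Big[V_1\leq\sum_{j=2}^ka_{j-1}V_j\Big]\leq P\Big[V_1\leq\sum_{j=2}^kb_{j-1}V_j\Big]
$$
whenever the right-hand side is at most~$\delta(\alpha)$. In this tail, the ordering is thus reversed, for every~$k$.

Several questions remain open. The best radius in Theorem~\ref{ThUnique} lies between~$\sqrt3$ and~$4$, and we do not know its value. We have no general description of the depth inside the central ellipsoid. Finally, Dirichlet distributions with a parameter below one are not log-concave. It would be useful to know whether an analogue of Theorem~\ref{ThDir}(i) holds for them, with a radius depending only on~$\alpha$.

\end{document}
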